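\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MP}{MP}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}
\title{Random Tensor Networks and Random Minimal Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

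\begin{abstract}
Random tensor networks whose links are not maximally entangled model holographic states with fluctuating areas. Cheng, Lancien, Penington, Walter and Witteveen determined the limiting entanglement spectrum of such a network when two non-intersecting minimal cuts compete. We give a short and elementary proof of their theorem for links with unbounded spectral variation. It says that if the two cuts are minimal in the sense of smooth entropies, and their rescaled logarithmic spectra have continuous limit laws, then the boundary spectrum follows the minimum of two independent samples from these laws. Our proof splits the state into a part of low rank and a part of small purity. It uses no decoupling, joint smoothing or binning of eigenvalues, and it removes the rate conditions on the minimality parameters. We also derive their free product formula for bounded spectral variation from the case of one Gaussian matrix, and correct its normalization for cuts of asymptotically unequal dimension.
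\end{abstract}

\tableofcontents

\section{Introduction}

In holographic theories, the entropy of a boundary region is given to leading order by the area of a minimal surface \cite{RT06}. Random tensor networks \cite{HNQ} provide a finite-dimensional setting in which a discrete form of this statement can be proved. One places an entangled \emph{link state} on every edge of a graph and projects the bulk vertices onto random vectors. For maximally entangled links of large dimension, the entropy of the state $\rho_A$ on a boundary region $A$ is then governed by a minimal cut.

Areas in a semiclassical state fluctuate, and one can imitate this with link states $\sum_i\sqrt{\lambda_{e,i}}\ket{ii}$ whose spectra are not flat. The fluctuations matter most when two cuts compete. Cheng, Lancien, Penington, Walter and Witteveen \cite{CLP} proved two limit theorems for this situation, both on a fixed graph. The purpose of this paper is to prove them more simply. Our main target is the second, whose original proof is by far the longer.

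The first theorem concerns \emph{bounded spectral variation}: the empirical distribution of each link spectrum, rescaled by the bond dimension, converges in moments to a compactly supported law. Write $\mu_\gamma$ for the resulting limit along a set of edges $\gamma$.

\begin{thm*}[Informal]
Suppose that the links have bounded spectral variation and a common dimension $D\to\infty$. If $A$ has a unique minimal cut $\gamma$, the rescaled spectrum of $\rho_A$ tends to $\mu_\gamma$. If it has exactly two, $\gamma_1$ and $\gamma_2$, and they share no edge, the limit is the free product $\MP(1)\boxtimes\mu_{\gamma_1}\boxtimes\mu_{\gamma_2}$.
\end{thm*}

We prove this as Theorem~\ref{thm:free}, where unequal dimensions are also allowed, by contracting every edge that crosses no minimal cut. At most one Gaussian matrix remains, and its spectrum is classical. The simplification here is a modest one, since the argument still uses the method of moments.

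The second theorem concerns \emph{unbounded spectral variation}, as occurs when each link consists of $n$ copies of a fixed state. Here one samples an eigenvalue $\lambda$ with probability $\lambda$, and studies $(\log(1/\lambda)-H(n))/\sqrt n$ for some centering $H(n)$.

\begin{thm*}[Informal]
Suppose that two nested cuts share no edge and form a pair of $(\eps,K)$-minimal cuts (Definition~\ref{dfn:pair}), with $\eps\to0$ and $K\to\infty$. If the variable above has continuous limit laws $\nu_1$ and $\nu_2$ along the two cuts, then for $\rho_A$ its law converges, in probability, to that of the minimum of independent samples from $\nu_1$ and $\nu_2$.
\end{thm*}

The precise statement is Theorem~\ref{thm:main}. It contains \cite[Theorem 4.12]{CLP}, which also requires $\eps=O(n^{-c})$ for some $c>4$ and $K=\Omega(\log^2n)$. The proof in \cite{CLP} constructs recovery isometries by one-shot decoupling and establishes two joint smoothing lemmas. It then bins the spectra along the cuts, and shows that the resulting pieces of the state are nearly orthogonal.

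We use none of these steps. Give every edge an independent label $i$ with probability $\lambda_{e,i}$, and the weight $\log(1/\lambda_{e,i})$. Let $M$ be the least weight of a cut. The link state is a superposition of labelings, which we divide according to whether $M\le\theta$ or $M>\theta$. If $N$ is the number of cuts, the first part has Schmidt rank at most $N2^\theta$, and the second has expected purity at most $N2^{-\theta}$. A matrix inequality then shows that the distribution function of the logarithmic spectrum of $\rho_A$ is close to that of $M$, up to a shift, provided that $\tr\rho_A$ concentrates (Proposition~\ref{prop:oneshot}). This comparison is independent of the bond dimensions and allows any number of competing cuts. The hypotheses of the theorem serve only to identify $M$ and to check the concentration. Integrating the comparison also gives the entropy formula of \cite[Corollary 4.14]{CLP}.

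Several of the ideas have precedents. The minimum rule was proposed for gravity by Marolf, Wang and Wang \cite{MWW}. Gravitational derivations, based on decomposing the state into narrow windows of area, were given for the entropy by Akers and Penington \cite{AP} and for R\'enyi entropies by Penington and Rath \cite{PR}. Playing a rank bound against a purity bound is the method of \cite{HNQ} for flat links. Cutting at a threshold of the log-likelihood before taking a second moment is the information-spectrum method of Han and Verd\'u \cite{HV}. Colomer and Winter \cite{CW} showed how to avoid joint smoothing within decoupling, whereas we avoid decoupling itself. The step that we believe to be new is to place the threshold on the random minimal cut, together with the rank bound of Lemma~\ref{lem:rank}.

In the bounded regime, Fitter, Loulidi and Nechita \cite{FLN} and Hu and Nechita \cite{HN} treat flat links with arbitrarily many minimal cuts, using maximal flows and a quotient graph. We use level sets of the Cayley distance in place of flows. They appear in the analysis of equality in \cite[Proposition 3.3]{CLP}, and Akers, Faulkner, Lin and Rath \cite[Appendix A.3]{AFLR} use them to bound the energy in the same way as we do.

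Section~\ref{sec:rtn} sets up the model. Sections~\ref{sec:bounded} and~\ref{sec:unbounded} treat the two regimes and are independent of each other. No result of \cite{CLP} is used in the proofs, and we do not revisit its results on recovery isometries or negativity.

\subsection{Notation and conventions}

Logarithms have base 2, and $\|\cdot\|_q$ is the Schatten $q$-norm. For a vector $\ket\chi$, not necessarily normalized, $\chi=\proj\chi$, and $\chi_U$ is its reduction to a subsystem $U$. We write $\Rightarrow$ for weak convergence of finite measures on $\mathbb R$. For random measures, $\mu_n\Rightarrow\mu$ \emph{in probability} means that $\int f\,d\mu_n\to\int f\,d\mu$ in probability for each bounded continuous $f$. The graph is fixed in all limits, and implied constants may depend on it. Statement numbers in \cite{CLP} refer to the arXiv text.

\section{Random tensor network states}\label{sec:rtn}

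Let $G=(V,E)$ be a finite connected graph, with a nonempty set $V_\partial$ of boundary vertices and bulk vertices $V_b=V\setminus V_\partial$. Each edge $e$ carries one copy of $\mathbb C^{D_e}$ at either end, and $\HH_v$ is the tensor product of the copies at the vertex $v$. The link state is
\[
 \ket\phi=\bigotimes_{e\in E}\sum_{i=1}^{D_e}\sqrt{\lambda_{e,i}}\,\ket{ii},
 \qquad \lambda_{e,i}\ge0,\quad\sum_i\lambda_{e,i}=1 .
\]
For $v\in V_b$, let $\ket{\psi_v}\in\HH_v$ be independent standard complex Gaussian vectors, and put $\ket\psi=\bigotimes_v\ket{\psi_v}$. The network state is
\begin{equation}\label{eq:rtn}
 \ket\rho=(\Id_{V_\partial}\otimes\bra\psi)\ket\phi .
\end{equation}
We fix $A\subseteq V_\partial$ and write $\bar A=V_\partial\setminus A$.

\subsection{Cuts}

A \emph{cut} is a set $\Gamma\subseteq V$ with $\Gamma\cap V_\partial=A$. The set $C(A)$ of cuts has $N=2^{|V_b|}$ elements and is closed under unions and intersections. For $U\subseteq V$, let $\partial U$ be the set of edges between $U$ and $U^c=V\setminus U$. Two cuts are \emph{non-intersecting} if their edge sets are disjoint. Given nonnegative edge weights, let $W(U)=W(U^c)$ be the total weight of $\partial U$. One checks edge by edge that
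\begin{gather}
 \partial(U\triangle U')=\partial U\,\triangle\,\partial U',\label{eq:symdiff}\\
 W(U)+W(U')\ge W(U\cap U')+W(U\cup U').\label{eq:submod}
\end{gather}

The map \eqref{eq:rtn} can be applied to any vector $\ket\chi$ in place of $\ket\phi$. Since $\ket\psi$ is a product over vertices, it sends a product vector across a cut $\Gamma:\Gamma^c$ to a product vector across $A:\bar A$. In particular, $\rank\rho_A\le\prod_{e\in\partial\Gamma}D_e$ for every cut $\Gamma$.

\subsection{The replica trick}

We recall the moment formulas of \cite{HNQ}. Let $R(\pi)$ permute $k$ tensor factors according to $\pi\in S_k$, and let $\mathrm{cyc}(\pi)$ be the list of cycle lengths of $\pi$. A \emph{configuration} is a family $(\pi_v)_{v\in V}$ in $S_k$ that equals $\pi$ on $A$ and $\id$ on $\bar A$. Wick's formula $\EE\,\psi_v^{\otimes k}=\sum_{\sigma\in S_k}R_v(\sigma)$ gives, for the state built from any vector $\ket\chi$,
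\begin{equation}\label{eq:replica}
 \EE\prod_{l\in\mathrm{cyc}(\pi)}\tr\rho_A^l
 =\sum_{(\pi_v)}\tr\Bigl[\bigotimes_{v\in V}R_v(\pi_v)\,\chi^{\otimes k}\Bigr].
\end{equation}
For $k=1$ and $k=2$ this reads
\begin{equation}\label{eq:two}
 \EE\tr\rho=\tr\chi,\qquad
 \Var(\tr\rho)=\sum_{\emptyset\ne U\subseteq V_b}\tr\chi_U^2,\qquad
 \EE\tr\rho_A^2=\sum_{\Delta\in C(A)}\tr\chi_\Delta^2 .
\end{equation}
Section~\ref{sec:unbounded} uses only \eqref{eq:two}. For $\chi=\phi$, each term of \eqref{eq:replica} factors over the edges, and the edge $e=uv$ contributes
\begin{equation}\label{eq:edge}
 \prod_{l\in\mathrm{cyc}(\pi_u^{-1}\pi_v)}\ \sum_i\lambda_{e,i}^l .
\end{equation}

\section{Link states with bounded spectral variation}\label{sec:bounded}

In this section $D_e=\Theta(D)$ with $D\to\infty$. For each edge, we assume that all moments of $D_e^{-1}\sum_i\delta_{D_e\lambda_{e,i}}$ converge to those of a compactly supported probability measure $\mu_e$. For $\gamma\subseteq E$ put
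\[
 D_\gamma=\prod_{e\in\gamma}D_e,\qquad
 \Lambda_\gamma=\bigotimes_{e\in\gamma}\operatorname{diag}(\lambda_{e,1},\dots,\lambda_{e,D_e}).
\]
The empirical spectral distribution of $D_\gamma\Lambda_\gamma$ converges in moments to $\mu_\gamma$, the law of a product of independent variables with laws $\mu_e$, $e\in\gamma$. Here a cut $\Gamma$ is \emph{minimal} if $|\partial\Gamma|$ takes its least possible value $m$.

\subsection{A single Gaussian matrix}

We write $\boxtimes$ for free multiplicative convolution, and $\MP(1)$ for the Marchenko--Pastur law, with density $(2\pi)^{-1}\sqrt{4/x-1}$ on $(0,4]$. We use the following standard case of the asymptotic freeness of Gaussian and deterministic matrices \cite{Voi}, \cite[Chapter 4]{MS}.

\begin{thm}[Voiculescu]\label{thm:voi}
Let $B,B'$ be deterministic positive semidefinite $d\times d$ matrices whose empirical spectral distributions converge in moments, as $d\to\infty$, to compactly supported laws $\mu,\mu'$. Let $X$ be a $d\times d$ matrix of independent standard complex Gaussians. Then each moment of the empirical spectral distribution of $d^{-1}B^{1/2}XB'X^\dagger B^{1/2}$ converges in probability to the corresponding moment of $\MP(1)\boxtimes\mu\boxtimes\mu'$.
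\end{thm}

\subsection{Contracting the network}

The Cayley distance $d(\sigma,\sigma')$ is $k$ minus the number of cycles of $\sigma^{-1}\sigma'$. It is a metric on $S_k$. Since $\sum_i\lambda_{e,i}^l=O(D^{1-l})$, formula \eqref{eq:edge} shows that a configuration contributes $O(D^{-\mathcal E})$ to \eqref{eq:replica}, where $\mathcal E=\sum_{uv\in E}d(\pi_u,\pi_v)$. Put $\ell=d(\pi,\id)$.

\begin{lem}\label{lem:level}
Every configuration has $\mathcal E\ge m\ell$. If equality holds, then $\pi_u=\pi_v$ on each edge $uv$ that crosses no minimal cut.
\end{lem}

\begin{proof}
The sets $\Delta_j=\{v:d(\pi_v,\id)\ge j\}$, for $1\le j\le\ell$, are cuts. By the triangle inequality, an edge $uv$ crosses at most $d(\pi_u,\pi_v)$ of them. Hence $\mathcal E\ge\sum_j|\partial\Delta_j|\ge m\ell$. In case of equality, all $\Delta_j$ are minimal, and each edge $uv$ crosses exactly $d(\pi_u,\pi_v)$ of them.
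\end{proof}

We consider two cases, and define a comparison matrix $\tilde\rho$ in each.
\begin{enumerate}
\item[(i)] There is a unique minimal cut $\Gamma_1$, with edge set $\gamma_1$. Put $\tilde\rho=\Lambda_{\gamma_1}$.
\item[(ii)] There are exactly two minimal cuts $\Gamma_1,\Gamma_2$, with disjoint edge sets $\gamma_1,\gamma_2$, numbered so that $D_{\gamma_1}\le D_{\gamma_2}$. Put $\tilde\rho=\Lambda_{\gamma_1}^{1/2}X\Lambda_{\gamma_2}X^\dagger\Lambda_{\gamma_1}^{1/2}$, with $X$ a standard complex Gaussian $D_{\gamma_1}\times D_{\gamma_2}$ matrix.
\end{enumerate}

\begin{prop}\label{prop:contract}
In both cases, for every fixed $\pi\in S_k$,
\[
 \EE\prod_{l\in\mathrm{cyc}(\pi)}\tr\rho_A^l=\EE\prod_{l\in\mathrm{cyc}(\pi)}\tr\tilde\rho^{\,l}+O(D^{-m\ell-1}).
\]
\end{prop}

\begin{proof}
Delete the edges of the minimal cuts. By Lemma~\ref{lem:level}, up to the stated error we may restrict \eqref{eq:replica} to configurations that are constant on each component of the remaining graph. Suppose that $U$ is a component with no boundary vertex. Then $\Gamma_i\triangle U$ is a cut with edge set $\gamma_i\triangle\partial U$.

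In case (i) we have $\partial U\subseteq\gamma_1$, so $\Gamma_1\triangle U$ would be a second minimal cut. Thus no such $U$ exists. The only remaining configuration is $\pi$ on $\Gamma_1$ and $\id$ elsewhere, and it contributes $\prod_l\tr\Lambda_{\gamma_1}^l$.

In case (ii), each edge of $\partial U$ lies in exactly one $\gamma_i$, so
\[
 |\gamma_1\triangle\partial U|+|\gamma_2\triangle\partial U|=2m .
\]
Hence $\Gamma_1\triangle U$ is minimal, which forces $U=\Gamma_1\triangle\Gamma_2$. The set $\Gamma_1\triangle\Gamma_2$ is a nonempty union of components without boundary vertices, so it is the one and only such component. In particular it lies on one side of $\Gamma_1$, and the cuts are nested. Exchanging $A$ and $\bar A$ complements the cuts and preserves the nonzero spectrum, so we may assume $\Gamma_1\subset\Gamma_2$. The remaining configurations are $\pi$ on $\Gamma_1$, an arbitrary constant on $\Gamma_2\setminus\Gamma_1$, and $\id$ on $\Gamma_2^c$. No edge joins $\Gamma_1$ to $\Gamma_2^c$. By \eqref{eq:edge}, their sum is therefore \eqref{eq:replica} for a network with one bulk vertex and two links, of spectra $\Lambda_{\gamma_1}$ and $\Lambda_{\gamma_2}$. The reduced state of that network is $\tilde\rho$.
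\end{proof}

\subsection{The limiting spectrum as a free product}

Let $\mu_A^{(D)}$ be the empirical distribution of the $D_{\gamma_1}$ largest eigenvalues of $D_{\gamma_1}\rho_A$. All other eigenvalues vanish. For a probability measure $\mu$, write $\mu(t)=(1-t)\delta_0+t\mu$.

\begin{thm}\label{thm:free}
Assume bounded spectral variation. In case \textup{(i)}, $\mu_A^{(D)}\Rightarrow\mu_{\gamma_1}$ in probability. In case \textup{(ii)}, suppose that $t_D=D_{\gamma_1}/D_{\gamma_2}\to t$, so that $0<t\le1$. Then $\mu_A^{(D)}\Rightarrow\mu_A$ in probability, where $\mu_A$ is determined by
\begin{equation}\label{eq:free}
 \mu_A(t)=\MP(1)\boxtimes\mu_{\gamma_1}(t)\boxtimes\mu_{\gamma_2}.
\end{equation}
\end{thm}

\begin{proof}
Fix $k\ge1$. The $k$-th moment of $\mu_A^{(D)}$ is $y=D_{\gamma_1}^{k-1}\tr\rho_A^k$. Define $\tilde y$ in the same way from $\tilde\rho$. Take $\pi$ to consist of $r$ disjoint $k$-cycles, so that $\ell=r(k-1)$. Lemma~\ref{lem:level} and Proposition~\ref{prop:contract} give $\EE y^r=O(1)$ and $\EE\tilde y^r=\EE y^r+O(1/D)$. Suppose that $\tilde y$ tends to a constant $c$ in probability. The bound for $r=3$ then gives $\EE\tilde y^r\to c^r$ for $r=1,2$, and hence $\EE(y-c)^2\to0$.

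In case (i), $\tilde y$ is deterministic and tends to the $k$-th moment of $\mu_{\gamma_1}$. In case (ii), apply Theorem~\ref{thm:voi} with $d=D_{\gamma_2}$, $B=D_{\gamma_1}\Lambda_{\gamma_1}\oplus0$ and $B'=D_{\gamma_2}\Lambda_{\gamma_2}$. The matrix in that theorem is then $D_{\gamma_1}\tilde\rho\oplus0$. So $t_D\tilde y$, and therefore $t_Dy$, tends in probability to the $k$-th moment of the right side of \eqref{eq:free}. Finally, $t_Dy$ is the $k$-th moment of $\mu_A^{(D)}(t_D)$. The limits are compactly supported, so the method of moments gives both claims.
\end{proof}

\begin{rmk}
For $t=1$ this is \cite[Theorem 3.4]{CLP}. For $t<1$, the limit is printed there as $\MP(1)\boxtimes\mu_{\gamma_1}\boxtimes\mu_{\gamma_2}(t)$. That measure has mean $t$, whereas the limit has mean 1. Formula \eqref{eq:free} corrects the normalization, and agrees with the moments found in \cite[Proposition 3.3]{CLP}.
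\end{rmk}

\section{Link states with unbounded spectral variation}\label{sec:unbounded}

We now allow arbitrary link spectra. We first compare the spectrum of $\rho_A$ with a random minimal cut, making no assumption on the cuts, and afterwards specialize to two competing cuts.

\subsection{Random edge weights}

A \emph{labeling} is a tuple $I=(i_e)_{e\in E}$ with $p(I):=\prod_e\lambda_{e,i_e}>0$. We regard $p$ as a probability measure, under which the labels are independent, and write $\EE_p$ for its expectation. The symbol $\EE$ still refers to the Gaussian vectors. Give the edge $e$ the weight $\log(1/\lambda_{e,i_e})$, so that
\[
 W(U)=\sum_{e\in\partial U}\log\frac1{\lambda_{e,i_e}},
 \qquad\text{and put}\qquad M=\min_{\Delta\in C(A)}W(\Delta).
\]
If the edges of $\partial U$ carry the labels $J$, then $2^{-W(U)}$ is the marginal probability $p(J)$. The numbers $p(J)$ are the nonzero eigenvalues of $\phi_U$. Thus, by \eqref{eq:two},
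\begin{equation}\label{eq:eta}
 \eta:=\Var(\tr\rho)=\sum_{\emptyset\ne U\subseteq V_b}\EE_p\,2^{-W(U)} .
\end{equation}

For a set $S$ of labelings, let
\[
 \ket{\phi^S}=\sum_{I\in S}\sqrt{p(I)}\,\bigotimes_{e\in E}\ket{i_ei_e},
\]
and let $T_S$ be the coefficient matrix of $(\Id\otimes\bra\psi)\ket{\phi^S}\in\HH_A\otimes\HH_{\bar A}$. The matrix $T_S$ is additive over disjoint sets. For the set of all labelings we write $T$, so that $\rho_A=TT^\dagger$.

\begin{lem}[Norm and purity]\label{lem:purity}
For every $S$, the variable $\|T_S\|_2^2$ has mean $p(S)$ and variance at most $\eta$. For every $\theta\in\mathbb R$,
\[
 \EE\,\|T_{\{M>\theta\}}\|_4^4\le N2^{-\theta}.
\]
\end{lem}

\begin{proof}
Let $U\subseteq V$. The system $U^c$ holds a copy of the labels $J$ on $\partial U$, so $\phi^S_U$ is block diagonal in $J$. The trace $s_J$ of a block is the probability that a labeling lies in $S$ and restricts to $J$. Since $s_J\le p(J)$,
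\[
 \tr\bigl[(\phi^S_U)^2\bigr]\le\sum_Js_J^2\le\sum_Js_J\,p(J)=\EE_p\bigl[\mathbf 1_S\,2^{-W(U)}\bigr].
\]
Insert this into \eqref{eq:two} with $\chi=\phi^S$. For the last claim, note that $W(\Delta)>\theta$ on $\{M>\theta\}$ for each of the $N$ cuts.
\end{proof}

For the remaining labelings we bound the rank. It is classical that there is a smallest cut of minimum weight \cite{PQ}. The point of the next proof is that this cut can be recognized by two separate tests, one on each of its sides.

\begin{lem}[Rank]\label{lem:rank}
For every $\theta\in\mathbb R$ and every value of the Gaussian vectors,
\[
 \rank T_{\{M\le\theta\}}\le N2^\theta .
\]
\end{lem}

\begin{proof}
Say that a labeling \emph{selects} the cut $\Gamma$ if
\begin{enumerate}
\item[(a)] $W(\Delta)>W(\Gamma)$ for all cuts $\Delta\subsetneq\Gamma$, and
\item[(b)] $W(\Delta)\ge W(\Gamma)$ for all cuts $\Delta\supseteq\Gamma$.
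\end{enumerate}
Among the cuts of weight $M$, one with the fewest vertices is selected. Conversely, if $\Gamma$ is selected and $\Delta$ is any cut, then \eqref{eq:submod} gives
\[
 W(\Delta)\ge W(\Delta\cap\Gamma)+W(\Delta\cup\Gamma)-W(\Gamma)\ge W(\Delta\cap\Gamma)\ge W(\Gamma),
\]
and the last inequality is strict unless $\Gamma\subseteq\Delta$. So $\Gamma$ has weight $M$ and is contained in every cut of weight $M$. Each labeling therefore selects exactly one cut.

Fix $\Gamma$ and labels $J$ on $\partial\Gamma$. Let $S(\Gamma,J)$ be the set of labelings that select $\Gamma$ and restrict to $J$. Once $J$ is fixed, (a) depends only on the edges inside $\Gamma$, and (b) only on the edges inside $\Gamma^c$. Since $p$ is a product measure, $\ket{\phi^{S(\Gamma,J)}}$ is a product vector across $\Gamma:\Gamma^c$. Hence $\rank T_{S(\Gamma,J)}\le1$.

The event $\{M\le\theta\}$ is the disjoint union of the sets $S(\Gamma,J)$ with $p(J)\ge2^{-\theta}$. For each $\Gamma$ there are at most $2^\theta$ such $J$.
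\end{proof}

\subsection{A one-shot estimate for the spectrum}

The following inequality turns such a decomposition into information on the spectrum. It requires no orthogonality between the two parts.

\begin{lem}\label{lem:matrix}
Let $T=L+F$ be matrices and $s>0$. Let $g$ be the sum of those eigenvalues of $TT^\dagger$ that are at least $s$. Then
\[
 \|T\|_2^2-\|F\|_2^2-s\rank L\ \le\ g\ \le\ \|L\|_2^2+2s^{-1/4}\|T\|_2^{3/2}\|F\|_4 .
\]
\end{lem}

\begin{proof}
Let $r=\rank L$, and let $\Pi_L$ project onto the range of $L$. The sum of the $r$ largest eigenvalues of $TT^\dagger$ is at most $g+rs$. It is also at least
\[
 \|\Pi_LT\|_2^2=\|T\|_2^2-\|(\Id-\Pi_L)F\|_2^2\ge\|T\|_2^2-\|F\|_2^2 .
\]
This is the lower bound. Next let $\Pi$ be the spectral projector of $TT^\dagger$ for $[s,\infty)$. Then $g=\|\Pi T\|_2^2$ and $\|\Pi\|_4^4=\rank\Pi\le\|T\|_2^2/s$. The upper bound follows from
\[
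 \|L\|_2^2\ge\|\Pi T-\Pi F\|_2^2\ge g-2\|T\|_2\|\Pi F\|_2\ge g-2\|T\|_2\|\Pi\|_4\|F\|_4 .\qedhere
\]
\end{proof}

Define the distribution function of the logarithmic spectrum of $\rho_A$ by
\[
 \Phi(x)=\sum_{\lambda\ge2^{-x}}\lambda ,
\]
where $\lambda$ runs over the eigenvalues of $\rho_A$, with multiplicity.

\begin{prop}\label{prop:oneshot}
For all link spectra, all $x\in\mathbb R$ and all $a\ge\log N$,
\[
 p(M\le x-a)-\xi\ \le\ \Phi(x)\ \le\ p(M\le x+a)+\xi ,
\]
where $\xi=\xi(x,a)\ge0$ is a random variable with $\EE\,\xi\le3\sqrt\eta+3(N2^{-a})^{1/4}$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:matrix} with $s=2^{-x}$, $L=T_{\{M\le\theta\}}$ and $F=T_{\{M>\theta\}}$. By Lemma~\ref{lem:purity}, the squared 2-norms of $T$, $L$ and $F$ differ from $1$, $p(M\le\theta)$ and $p(M>\theta)$ by errors of mean absolute value at most $\sqrt\eta$ each.

For the lower bound take $\theta=x-a$. Lemma~\ref{lem:rank} gives $s\rank L\le N2^{-a}\le(N2^{-a})^{1/4}$. For the upper bound take $\theta=x+a$. H\"older's inequality and Lemma~\ref{lem:purity} give
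\[
 2s^{-1/4}\,\EE\bigl[\|T\|_2^{3/2}\|F\|_4\bigr]
 \le2s^{-1/4}\bigl(\EE\|T\|_2^2\bigr)^{3/4}\bigl(\EE\|F\|_4^4\bigr)^{1/4}
 \le2(N2^{-a})^{1/4}.
\]
Let $\xi$ be the sum of the absolute errors in the two bounds.
\end{proof}

\subsection{One-shot entropies and edge weights}

Minimality of cuts is defined in \cite{CLP} through smooth conditional min-entropies. For disjoint $X,Y\subseteq V$, the inequality $H^\eps_{\min}(X|Y)_\phi\ge K$ means that there are positive semidefinite operators $\omega_{XY}$ and $\sigma_Y$, of trace at most 1, with
\[
 \omega_{XY}\le2^{-K}\,\Id_X\otimes\sigma_Y
 \qquad\text{and}\qquad P(\omega_{XY},\phi_{XY})\le\eps .
\]
Here $P$ is the purified distance. We need only the fact that $P(\omega,\omega')\ge\frac12\|\omega-\omega'\|_1+\frac12|\tr(\omega-\omega')|$; see \cite[Chapter 3]{Tom}. It follows that every operator $0\le Q\le\Id_{XY}$ satisfies
\begin{equation}\label{eq:test}
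 \tr[Q\phi_{XY}]\le\eps+\tr[Q\omega_{XY}]\le\eps+2^{-K}\|\tr_XQ\|_\infty .
\end{equation}
Smooth entropies are known to control tail probabilities of log-likelihoods \cite{TH}. For link states, a single choice of $Q$ gives what we need.

\begin{lem}\label{lem:test}
If $H^\eps_{\min}(X|Y)_\phi\ge K$, then
\[
 p\bigl(W(X\cup Y)\le W(Y)+K/2\bigr)\le\sqrt{\eps+2^{-K/2}} .
\]
\end{lem}

\begin{proof}
Let $i$ denote the labels on the edges between $X$ and $(X\cup Y)^c$, with probabilities $\alpha_i$. Let $j$ denote the labels on the edges between $X$ and $Y$, with probabilities $\beta_j$. Then $W(X\cup Y)-W(Y)=\log(\beta_j/\alpha_i)$, so the event in question is $B=\{(i,j):\beta_j\le2^{K/2}\alpha_i\}$. We have
\[
 \phi_{XY}=\sum_i\alpha_i\proj i\otimes\proj b\otimes\phi_{\mathrm{in}}\otimes\tau,
 \qquad\ket b=\sum_j\sqrt{\beta_j}\,\ket{jj},
\]
where $\phi_{\mathrm{in}}$ is the pure state of the edges inside $X$, and $\tau$ is the normalized state of the remaining factors of $Y$. Take
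\[
 Q=\sum_i\proj i\otimes\proj{b_i}\otimes\phi_{\mathrm{in}}\otimes\Id,
 \qquad\ket{b_i}=\sum_{j:\,(i,j)\in B}\sqrt{\beta_j}\,\ket{jj}.
\]
Then $0\le Q\le\Id$, and by Jensen's inequality
\[
 \tr[Q\phi_{XY}]=\sum_i\alpha_i\Bigl(\sum_{j:\,(i,j)\in B}\beta_j\Bigr)^2\ge p(B)^2 .
\]
The operator $\tr_XQ$ is diagonal, with entries $\sum_{i:\,(i,j)\in B}\beta_j\le2^{K/2}\sum_i\alpha_i=2^{K/2}$. Now apply \eqref{eq:test}.
\end{proof}

\subsection{Two competing minimal cuts}

The next definition restates \cite[Definition 4.10]{CLP}.

\begin{dfn}\label{dfn:pair}
Cuts $\Gamma_1\subsetneq\Gamma_2$ form a \emph{pair of $(\eps,K)$-minimal cuts} if every cut $\Delta$ satisfies
\begin{align*}
 H^\eps_{\min}(\Gamma_1\setminus\Delta\,|\,\Gamma_1^c)_\phi&\ge K&&\text{if }\Delta\subsetneq\Gamma_1,\\
 H^\eps_{\min}(\Delta\setminus\Gamma_2\,|\,\Gamma_2)_\phi&\ge K&&\text{if }\Delta\supsetneq\Gamma_2,\\
 H^\eps_{\min}(\Delta\setminus\Gamma_1\,|\,\Gamma_1)_\phi\ge K\ \text{ and }\
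 H^\eps_{\min}(\Gamma_2\setminus\Delta\,|\,\Gamma_2^c)_\phi&\ge K&&\text{if }\Gamma_1\subsetneq\Delta\subsetneq\Gamma_2.
\end{align*}
\end{dfn}

Write $W_i=W(\Gamma_i)$ and $M_*=\min(W_1,W_2)$.

\begin{lem}\label{lem:gap}
Let $\Gamma_1,\Gamma_2$ be a pair of $(\eps,K)$-minimal cuts with $K\ge0$, and put $\delta=N\sqrt{\eps+2^{-K/2}}$. Outside an event of $p$-probability at most $\delta$,
\begin{equation}\label{eq:gap}
 W(\Delta)>M_*+K/2\qquad\text{for every cut }\Delta\notin\{\Gamma_1,\Gamma_2\}.
\end{equation}
In particular, $p(M\ne M_*)\le\delta$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:test} once for each cut occurring in Definition~\ref{dfn:pair}, using the first of the two conditions in the last line. Outside an event of probability at most $\delta$, we obtain $W(\Delta)>W_1+K/2$ whenever $\Delta\subsetneq\Gamma_1$ or $\Gamma_1\subsetneq\Delta\subsetneq\Gamma_2$, and $W(\Delta)>W_2+K/2$ whenever $\Delta\supsetneq\Gamma_2$.

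For an arbitrary cut $\Delta$, apply \eqref{eq:submod} to the pair $\Delta,\Gamma_1$ and then to the pair $\Delta\cup\Gamma_1,\Gamma_2$. This gives
\[
 W(\Delta)\ge\bigl[W(\Delta\cap\Gamma_1)-W_1\bigr]+W\bigl((\Delta\cup\Gamma_1)\cap\Gamma_2\bigr)+\bigl[W(\Delta\cup\Gamma_2)-W_2\bigr].
\]
The three terms are at least $0$, $M_*$ and $0$. The first exceeds $K/2$ unless $\Gamma_1\subseteq\Delta$, and the third exceeds $K/2$ unless $\Delta\subseteq\Gamma_2$. Cuts strictly between $\Gamma_1$ and $\Gamma_2$ have already been treated.
\end{proof}

Now consider a sequence of link states indexed by $n$, and real numbers $H(n)$. For a positive semidefinite operator $\omega$ with eigenvalues $\lambda$, put
\[
 \nu_\omega=\sum_{\lambda>0}\lambda\,\delta_{(\log(1/\lambda)-H(n))/\sqrt n}\,.
\]
Let $\min_*(\nu_1,\nu_2)$ be the image of the product measure $\nu_1\times\nu_2$ under $\min\colon\mathbb R^2\to\mathbb R$.

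\begin{thm}\label{thm:main}
Let $\Gamma_1,\Gamma_2$ be a non-intersecting pair of $(\eps(n),K(n))$-minimal cuts, where $\eps(n)\to0$ and $K(n)\to\infty$. Suppose that $\nu_{\phi_{\Gamma_i}}\Rightarrow\nu_i$ for $i=1,2$, where the $\nu_i$ are probability measures with continuous distribution functions. Then
\[
 \nu_{\rho_A}\Rightarrow\min\nolimits_*(\nu_1,\nu_2)\qquad\text{in probability.}
\]
\end{thm}

\begin{proof}
Put $\nu=\min_*(\nu_1,\nu_2)$, and note that $\delta\to0$ in Lemma~\ref{lem:gap}. There are three steps: we find the limit law of $M$, check that $\eta\to0$, and apply Proposition~\ref{prop:oneshot}.

\emph{Step 1.} The law of $(W_i-H(n))/\sqrt n$ under $p$ is exactly $\nu_{\phi_{\Gamma_i}}$. The cuts share no edge, so $W_1$ and $W_2$ are independent. Since $\min$ is continuous and $p(M\ne M_*)\to0$, the law of $(M-H(n))/\sqrt n$ converges weakly to $\nu$.

\emph{Step 2.} We bound each term of \eqref{eq:eta}. Let $\emptyset\ne U\subseteq V_b$, and suppose first that $U\ne\Gamma_2\setminus\Gamma_1$. Then $\Gamma_i\triangle U$ is a cut other than $\Gamma_1$ and $\Gamma_2$, for both $i$. By \eqref{eq:symdiff} its weight is at most $W_i+W(U)$. Choosing $i$ with $W_i=M_*$, we see that \eqref{eq:gap} forces $W(U)>K/2$. Hence $\EE_p2^{-W(U)}\le2^{-K/2}+\delta\to0$.

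If $U=\Gamma_2\setminus\Gamma_1$, then $W(U)=W_1+W_2$, so $\EE_p2^{-W(U)}\le\|\phi_{\Gamma_1}\|_\infty$. This is at most the largest atom of $\nu_{\phi_{\Gamma_1}}$. It tends to zero, because distribution functions with a continuous limit converge uniformly. Thus $\eta\to0$.

\emph{Step 3.} We have $\nu_{\rho_A}((-\infty,z])=\Phi(H(n)+z\sqrt n)$. Apply Proposition~\ref{prop:oneshot} at this point with $a=n^{1/4}$. By Step 2, $\EE\,\xi\to0$. The measure $\nu$ has no atoms and $a/\sqrt n\to0$, so by Step 1 both probabilities in the proposition tend to $\nu((-\infty,z])$. Therefore
\[
 \nu_{\rho_A}((-\infty,z])\to\nu((-\infty,z])\qquad\text{in probability, for each }z\in\mathbb R.
\]
The total mass $\tr\rho$ tends to 1 in probability, again by Step 2. Given a bounded continuous $f$, choose a bounded interval that carries all but an arbitrarily small part of $\nu$, and approximate $f$ on it uniformly by a step function. This yields $\int f\,d\nu_{\rho_A}\to\int f\,d\nu$ in probability.
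\end{proof}

\begin{rmk}
Step 3 does not refer to $\Gamma_1$ and $\Gamma_2$, and it works for any limit law if $z$ is restricted to continuity points. So whenever $\eta\to0$ and the law of $(M-H(n))/\sqrt n$ converges weakly to a probability measure, $\nu_{\rho_A}$ converges to that measure in probability. The competing cuts may be arbitrary in number, and may cross or share edges.
\end{rmk}

\subsection{Computing entropies}

Finally we recover \cite[Corollary 4.14]{CLP}, whose hypotheses imply the ones below. For non-intersecting cuts with spectra $(q_{1,i})$ and $(q_{2,j})$, the quantity called $H^*$ there is
\[
 \EE_pM_*=\sum_{i,j}q_{1,i}\,q_{2,j}\min\Bigl(\log\frac1{q_{1,i}},\log\frac1{q_{2,j}}\Bigr).
\]

\begin{cor}
Let $\Gamma_1,\Gamma_2$ be a pair of $(\eps,K)$-minimal cuts, with $\eps=O(n^{-2})$ and $K\ge4\log n$ for large $n$. Suppose that every edge has $D_e=2^{O(n)}$ and $\sum_i\lambda_{e,i}^2=O(n^{-2})$. Then, with probability tending to 1,
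\[
 -\tr[\rho_A\log\rho_A]=\EE_pM_*+O(\log n).
\]
The same holds for the normalized state $\rho_A/\tr\rho$.
\end{cor}

\begin{proof}
We have $\delta=O(1/n)$. Since $G$ is connected, $\partial U\ne\emptyset$ in every term of \eqref{eq:eta}, so $\eta=O(n^{-2})$. Let $r=\sum_e\log D_e=O(n)$. We compare
\begin{align*}
 -\tr[\rho_A\log\rho_A]&=\int_0^\infty\bigl(\tr\rho-\Phi(x)\bigr)\,dx-\sum_{\lambda>1}\lambda\log\lambda,\\
 \EE_pM_*&=\int_0^\infty p(M_*>x)\,dx .
\end{align*}
There are at most $2^r$ nonzero eigenvalues and at most $2^r$ labelings. Both integrands are therefore at most $2^{r-x}$, and the range $x>r$ contributes $O(1)$. The sum over $\lambda>1$ is at most $(\tr\rho)^2$, which has mean $1+\eta$. On $[0,r]$, replacing $\tr\rho$ by 1 and $M_*$ by $M$ costs at most $r\sqrt\eta+r\delta=O(1)$ in mean absolute value.

What remains of the difference is bounded by Proposition~\ref{prop:oneshot}, with $a=\log N+4\log n$:
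\[
 \int_0^r\bigl|\Phi(x)-p(M\le x)\bigr|\,dx
 \le\int_0^r\bigl(p(|M-x|\le a)+\xi(x,a)\bigr)\,dx
 \le2a+\int_0^r\xi(x,a)\,dx .
\]
The last integral has mean $O(r/n)=O(1)$. By Markov's inequality, the total difference is at most $2a+\log n$ with probability tending to 1.

Normalizing the state divides the entropy, which is $O(n)$, by $\tr\rho$ and adds $\log\tr\rho$. By Chebyshev's inequality, $|\tr\rho-1|\le(\log n)/n$ with probability tending to 1, so the change is $O(\log n)$.
\end{proof}

\end{document}
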